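# EXACT RATE OF CONVERGENCE OF EMPIRICAL MEASURES FOR EXCHANGEABLE SEQUENCES ON A FINITE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n$ be the empirical measure of an exchangeable sequence with values in $S$, and $\mu$ its limit. Let $\rho_n$ be the bounded Lipschitz distance, based on total variation, between the laws of $\mu_n$ and $\mu$. For finite $S$ and an arbitrary law of $\mu$, we determine the order of $\rho_n$, prove that $n\rho_n$ converges in $[0,\infty]$, and identify the limit. This gives a necessary and sufficient condition for the rate $1/n$. For $\sup_{m\ge n}\rho_m$, we obtain matching bounds with absolute constants, which extend to infinite $S$. For finite $S$, we also compute the limit of $n$ times the mean total variation distance between $\mu_n$ and the predictive measure.

*2020 Mathematics Subject Classification.* 60G09, 60B10, 60G57, 41A36.

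*Key words and phrases.* Empirical measure – Exchangeability – Predictive measure – Rate of convergence – Wright–Fisher operator.

## 1. Introduction

Throughout, $S$ is a Borel subset of a Polish space and $X=(X_n:n\ge1)$ is an exchangeable sequence with values in $S$. Its empirical and predictive measures are

$$\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad a_n(\cdot)=P(X_{n+1}\in\cdot\mid X_1,\dots,X_n).$$

By de Finetti's theorem, $X$ is conditionally i.i.d. with some random law $\mu$. The distribution $\mathcal L(\mu)$ is the *prior*. We study

$$\rho_n=\rho\big[\mathcal L(\mu_n),\mathcal L(\mu)\big],$$

where $\rho$ is the bounded Lipschitz metric specified in Section 2.

For $S=\{0,1\}$, Goldstein and Reinert [10] obtained the rate $1/n$ for beta priors. Mijoule, Peccati and Swan [13] extended it to smooth densities with $\int x(1-x)|f'(x)|\,dx<\infty$, and showed that all exponents between $1/2$ and $1$ occur. Dolera and Favaro [7] gave a sufficient condition for the rate $1/n$ in Kolmogorov distance.

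For $S=\{0,\dots,d\}$, Berti, Pratelli and Rigo [4, Theorem 2] proved $a/n\le\rho_n\le b/n$ when the stick-breaking ratios of $\mu$ are independent and have densities of bounded variation. They also proved $\rho[\mathcal L(\mu_n),\mathcal L(a_n)]=O(n^{-(1+\delta)/2})$ for $\delta$-Hölder prior densities [4, Theorem 6]. Janson [12] obtained the rate $1/n$ in all minimal $L_p$ metrics for Dirichlet priors.

These results concern particular classes of priors. Here, the prior is arbitrary. Let $A$ be the Wright–Fisher operator, $[\phi]$ the Lipschitz constant of $\phi$, and $L$ the set of polynomials with $[\phi]\le1$. Put

$$h_n=\sup\big\{E\,A\phi(\mu):\phi\in L,\ [A\phi]\le2n\big\},\qquad \kappa_n=E\,\mathrm{card}\{X_1,\dots,X_{n+1}\}-1.$$

Thus, $h_n$ measures the roughness of the prior and $\kappa_n$ its effective dimension. There are three main results.

- For every $S$, every prior and every $n$ (Theorem 3),
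$$\frac{h_n+\kappa_n}{2100\,n}\le\sup_{m\ge n}\rho_m\le\frac{h_n+10\,\kappa_n}{n}.$$
- If $S$ is finite and $P(X_1\ne X_2)>0$, then $\rho_n$ itself has exact order $h_n/n$ (Theorem 4).
- If $S$ is finite, then for every prior (Theorem 6),
$$\lim_n\,n\rho_n=\sup_{\phi\in L}E\big\{A\phi(\mu)+\Psi\phi(\mu)\big\}\in[0,\infty],$$
where $\Psi\phi$ is an explicit bounded function of the gradient of $\phi$.

In particular, the independence assumption of [4] can be dropped (Corollary 7). Section 4 treats $a_n$ for finite $S$. It also describes, by smoothness of the density, the priors supported away from the boundary for which $\rho_n=O(n^{-u})$, where $1/2<u<1$.

## 2. Notation and basic assumptions

For a signed measure $y$ of total mass zero, let $\|y\|=\sup_B|y(B)|$. Lipschitz constants refer to this norm. A *polynomial* is a function $\phi(\nu)$ of a probability measure $\nu$ on $S$ that is a polynomial in finitely many of the numbers $\nu(B)$. For random probability measures $\alpha,\beta$, define

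$$\rho\big[\mathcal L(\alpha),\mathcal L(\beta)\big]=\sup_{\phi\in L}\big|E\phi(\alpha)-E\phi(\beta)\big|.$$

The Wright–Fisher operator is

$$A\phi(\nu)=\frac12\int\frac{d^2}{dt^2}\phi\big(\nu+t(\delta_s-\nu)\big)\Big|_{t=0}\,\nu(ds).$$

The sequence $h_n$ increases to $h=\sup_{\phi\in L}E\,A\phi(\mu)$. Rescaling $\phi$ shows that $h_n/n$ is nonincreasing. So is $\kappa_n/n$, because $\kappa_n=\sum_{i\le n}P(X_{i+1}\notin\{X_1,\dots,X_i\})$ and the summands are nonincreasing by exchangeability.

*Except in Theorem 3, we assume $S=\{0,\dots,d\}$ with $d\ge1$.* Probability measures are then points of the simplex $I\subset\mathbb R^{d+1}$ with vertices $e_0,\dots,e_d$, and $\|y\|=\frac12\sum_j|y_j|$. Write $V_j=\mu\{j\}$, let $D_{ij}$ be the derivative along $e_i-e_j$, and put $\Sigma(x)=\mathrm{diag}(x)-xx^T$. Then

$$[\phi]=\max_{i,j}\sup_I|D_{ij}\phi|,\qquad A=\frac12\sum_{i,j}\Sigma_{ij}(x)\,\partial_i\partial_j.$$

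For $\emptyset\ne J\subset S$, the open face $I_J$ consists of the $x\in I$ with support $J$. It carries Lebesgue measure in all but one of the coordinates in $J$, or the unit mass if $J$ is a singleton.

Stick-breaking coordinates are defined as follows. For $r\in[0,1]^d$, let $y_0=e_0$, $v_j=e_j-y_{j-1}$, $y_j=y_{j-1}+r_jv_j$, and $x=y_d$. Every $x\in I$ arises in this way. The vector $v_j$ has norm $1$ and depends only on $r_1,\dots,r_{j-1}$. With $t_j=x_0+\dots+x_j$, one has $x_j=r_jt_j$ and $\partial x/\partial r_j=t_jv_j$. Moreover, if $b_j(s)=1_{\{s=j\}}-r_j1_{\{s\le j\}}$, then

$$e_s-x=\sum_{j=1}^db_j(s)\,v_j,\qquad \Sigma(x)=\sum_{j=1}^dt_jr_j(1-r_j)\,v_jv_j^T.\tag{1}$$

The first identity telescopes. The second follows because the $b_j$ are centered and uncorrelated under $x$.

Under $E_x$, let $\xi_1,\xi_2,\dots$ be i.i.d. with law $x$. Independently, let $w_1,w_2,\dots$ be i.i.d. standard exponential variables. Set

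$$N_m=\sum_{i\le m}e_{\xi_i},\qquad \Gamma_m=\sum_{i\le m}w_i,\qquad Y_m=\frac1{\Gamma_m}\sum_{i\le m}w_ie_{\xi_i},$$

$$B_m\phi(x)=E_x\phi(N_m/m),\qquad U_m\phi(x)=E_x\phi(Y_m)=E_x\mathcal D_{N_m}(\phi).$$

Here $\mathcal D_\beta$ is the Dirichlet law with parameter $\beta$, a zero parameter giving a zero coordinate. Thus, $B_m$ is the Bernstein operator and $U_m$ is the genuine Bernstein–Durrmeyer operator of [11].

Both operators produce polynomials and do not raise degrees. For continuous $\phi$, both $B_m\phi$ and $U_m\phi$ tend uniformly to $\phi$. Neither operator increases $[\phi]$, as is seen by coupling each $\xi_i$ maximally under two laws. For polynomial $\phi$, Taylor's formula gives $n(B_n\phi-\phi)\to A\phi$ uniformly.

In particular, $L$ is uniformly dense among 1-Lipschitz functions, so $\rho$ is the usual bounded Lipschitz (or Wasserstein) metric. The metric of [4] is based on the Euclidean norm of $(x_1,\dots,x_d)$. It equals $\rho$ for $d=1$, and always lies between $\rho/\sqrt d$ and $\sqrt2\,\rho$. Hence, all statements on orders of convergence hold for it too.

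Finally, for a linear operator $T$ that annihilates constants, let $|T|_*=\sup_{\phi\in L}|E\,T\phi(\mu)|$. Then $\rho_n=|B_n-\mathrm{Id}|_*$. We put $\omega_m=|U_m-\mathrm{Id}|_*$. Since $E_x\|Y_{m+1}-Y_m\|=P_x(\xi_1\ne\xi_2)/(m+1)$,

$$|\omega_{m+1}-\omega_m|\le\frac{\kappa_1}{m+1}.\tag{2}$$

## 3. $\mu_n$ versus $\mu$

The plan is to replace $B_n$ by $U_{2n}$, which commutes with $A$. Part (a) of the next lemma is known, as is its use in approximation theory; see [2], [11], [14].

**Lemma 1.** *Let $\phi$ be a polynomial and $m\ge1$.*

(a) *The $U_m$ commute with each other and with $A$, and $AU_{m+1}=\binom{m+1}2(U_m-U_{m+1})$.*

(b) *For $i\ne j$, $D_{ij}U_m\phi(x)=E_x\mathcal D_{N_{m-1}+e_i+e_j}(D_{ij}\phi)$. This also holds for $\phi\in C^1$.*

(c) *$[AU_m\phi]\le d(m-1)[\phi]$.*

*Proof.* Write $U_k\phi(x)=E_xc(\xi_1,\dots,\xi_k)$, where $c(s_1,\dots,s_k)=E\phi(\sum_lw_le_{s_l}/\Gamma_k)$.

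(a) For $k\ge2$, differentiation gives

$$AU_k\phi(x)=\tbinom k2\big\{E_xc(\xi_1,\xi_1,\xi_3,\dots,\xi_k)-U_k\phi(x)\big\}.$$

In the first term, there are $k-1$ weights with law $\mathcal D_{(2,1,\dots,1)}$. The symmetrization of this law is uniform, so that term is $U_{k-1}\phi(x)$. This proves the identity. On polynomials of a given degree, it yields $U_m=\prod_{k>m}\big(\mathrm{Id}+\binom k2^{-1}A\big)$, and commutativity follows.

(b) One has $D_{ij}U_m\phi(x)=mE_x\{c(i,\xi_2,\dots,\xi_m)-c(j,\xi_2,\dots,\xi_m)\}$. This equals

$$E_x\Big\{\frac{mw_1}{\Gamma_m}\int_0^1D_{ij}\phi\Big(\frac{w_1(ue_i+(1-u)e_j)+\sum_{l=2}^mw_le_{\xi_l}}{\Gamma_m}\Big)du\Big\}.$$

The factor $mw_1/\Gamma_m$ changes the law of the normalized weights to $\mathcal D_{(2,1,\dots,1)}$. Splitting the first weight uniformly gives $m+1$ weights with law $\mathcal D_{(1,\dots,1)}$.

(c) Let $x\in I_S$ and $\alpha=e_i+e_j$. From $\mathcal D_\beta=\sum_l\beta_l\mathcal D_{\beta+e_l}/\sum_l\beta_l$ and the multinomial probabilities,

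$$E_x\mathcal D_{N_{m-1}+\alpha}=E_x\big\{Q\,\mathcal D_{N_m+\alpha}\big\},\qquad Q=\sum_l\frac{N_{m,l}(N_{m,l}-1+\alpha_l)}{m(m+1)x_l}.$$

In particular, $E_xQ=1$. Since $\alpha_l\le1$, we have $Q\le(m+\chi^2)/(m+1)$, where $\chi^2=\sum_l(N_{m,l}-mx_l)^2/(mx_l)$ has mean $d$. Hence

$$E_x|Q-1|=2E_x(Q-1)^+\le\frac{2d}{m+1}.$$

By (b), $[U_m\phi-U_{m+1}\phi]\le2d[\phi]/(m+1)$. Now apply (a), and note that $AU_1=0$. □

Let $Z_x$ be a centered Gaussian vector with covariance $\Sigma(x)$. In the next lemma, $\phi$ is extended to a 1-Lipschitz function on the affine hull of $I$.

**Lemma 2.** *For $\phi\in L$ and $x\in I$,*

$$\big|B_n\phi(x)-E\phi(x+Z_x/\sqrt n)\big|\le\frac{1.4\,d}n,\qquad\big|U_m\phi(x)-E\phi(x+\sqrt{2/m}\,Z_x)\big|\le\frac{5.1\,d}m.\tag{3}$$

*Moreover,*

$$n\sup_I|B_n\phi-U_{2n}\phi|\le4d,\qquad n\,|\rho_n-\omega_{2n}|\le\min(4d,\,10\kappa_n).\tag{4}$$

*Proof.* We use Goldstein's theorem [9]: if $\eta_1,\dots,\eta_k$ are independent and centered, with total variance $\sigma^2>0$, the Wasserstein distance between $\mathcal L(\sum\eta_i)$ and $N(0,\sigma^2)$ is at most $\sigma^{-2}\sum E|\eta_i|^3$.

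For the moment, let the $w_i$ be either standard exponential or identically $1$. By (1),

$$\sum_{i\le m}w_i(e_{\xi_i}-x)=\sum_j\zeta_jv_j,\qquad\text{where }\zeta_j=\sum_{i\le m}w_ib_j(\xi_i).$$

We replace $\zeta_1,\dots,\zeta_d$, in this order, by independent centered normal variables with the same variances. The result has the law of $\sqrt{mEw_1^2}\,Z_x$. We bound the effect of step $j$ on the mean of a 1-Lipschitz function.

Condition on all $w_i$, all $\max(\xi_i,j)$, and the normal variables already introduced. This fixes $\zeta_k$ for $k>j$. The variable $\zeta_j$ becomes a sum of independent centered terms, with variance $r_j(1-r_j)W$, where $W=\sum_{i:\xi_i\le j}w_i^2$. Replacing it by a normal variable with this conditional variance costs at most $W^{-1}\sum_{i:\xi_i\le j}w_i^3$, and nothing if $W=0$.

The mean of this cost is at most $\theta=Ew_1^3/Ew_1^2$. Indeed, when $\xi_i\le j$,

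$$\frac{w_i^2(w_i-\theta)}W\le\frac{w_i^2(w_i-\theta)}{\theta^2+W-w_i^2},$$

and the right side integrates to zero in $w_i$.

Next, replace $W$ by $EW$. Since $E|\sqrt W-\sqrt{EW}|\le(\mathrm{Var}\,W/EW)^{1/2}$, this costs at most $\frac12\sqrt{2/\pi}\,(Ew_1^4/Ew_1^2)^{1/2}$. Thus, each step costs at most $1.4$ for constant weights and $4.39$ for exponential weights. The first bound in (3) follows. For the second, note that

$$Y_m-x-\frac1m\sum_{i\le m}w_i(e_{\xi_i}-x)=\Big(1-\frac{\Gamma_m}m\Big)(Y_m-x).$$

The two factors are independent. Since $\mathrm{Var}\,Y_{m,j}=2x_j(1-x_j)/(m+1)$, we have $E_x\|Y_m-x\|\le\sqrt{d/(2m)}$. So the mean norm of the right side is at most $0.71\sqrt d/m$. This proves (3), and hence the bounds by $4d$ in (4).

It remains to obtain the bound by $10\kappa_n$. Fix $x$ and relabel so that $x_0$ is its largest coordinate. Obtain $x'$ by moving to the point $0$ every mass $x_j<2/n$ with $j\ge1$. Apply the bound just proved on the face containing $x'$, and use $[B_n\phi-U_{2n}\phi]\le2$. This gives

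$$n|B_n\phi(x)-U_{2n}\phi(x)|\le\sum_{j\ge1}\min(4,2nx_j)\le10\sum_{j\ge0}(1-x_j)\big(1-(1-x_j)^n\big).$$

The last step uses $x_j\le1/2$ for $j\ge1$, and $1-e^{-u}\ge\frac25\min(2,u)$. To conclude, observe that

$$\kappa_n=E\sum_{j\ge0}(1-V_j)\big(1-(1-V_j)^n\big).\tag{5}$$

□

We begin with the estimate whose constants do not involve $S$.

**Theorem 3.** *Let $S$ be a Borel subset of a Polish space and $X$ exchangeable. For each $n\ge1$,*

$$\frac{h_n+\kappa_n}{2100\,n}\le\sup_{m\ge n}\rho_m\le\frac{h_n+10\,\kappa_n}n.$$

*In particular, $\rho_n=O(1/n)$ if and only if $h<\infty$ and $E\,\mathrm{card}\{X_1,X_2,\dots\}<\infty$.*

*Proof.* Suppose first that $S$ is finite. For $\phi\in L$, define

$$G_n\phi=n\sum_{k>2n}\tbinom k2^{-1}U_k\phi.$$

The coefficients sum to $1$, so $G_n\phi\in L$. By Lemma 1(a),

$$AG_n\phi=G_nA\phi=n(U_{2n}\phi-\phi).\tag{6}$$

Hence $[AG_n\phi]\le2n$, and so $n\omega_{2n}\le h_n$. By (4),

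$$n\rho_n\le h_n+\min(4d,\,10\kappa_n).\tag{7}$$

The upper bound follows, since $h_n/n$ and $\kappa_n/n$ are nonincreasing.

For the lower bound, write $\rho_n^*=\sup_{m\ge n}\rho_m$. By (6), $A\phi=n(U_{2n}\phi-\phi)-(G_n-\mathrm{Id})A\phi$. Applying this when $[A\phi]\le2n$, and then using (2) and (4), we obtain

$$h_n\le3n\sup_{m\ge2n}\omega_m\le3n\rho_n^*+31.5\,\kappa_n.$$

It therefore suffices to prove $\kappa_n\le64\,n\rho_n^*$.

Let $\tau(u)$ be the distance from $u$ to $\mathbb Z$. The function $(2m)^{-1}\sum_j\tau(mx_j)$ is 1-Lipschitz and vanishes at $\mu_m$. Thus

$$\sum_jE\tau(mV_j)\le2m\rho_m.$$

For $0<u\le1/2$, put $l=\min(n,\lfloor1/(2u)\rfloor)$. Then $\tau(mu)+\tau((m+l)u)\ge lu\ge\frac14\min(1,nu)$. Sum over $n\le m<2n$ and use the symmetry $u\mapsto1-u$. For all $u\in[0,1]$, this gives

$$\sum_{m=n}^{3n-1}\tau(mu)\ge\frac n8\min\{1,nu,n(1-u)\}\ge\frac n8(1-u)\big(1-(1-u)^n\big).$$

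By (5), $n\kappa_n/8\le\sum_{m=n}^{3n-1}2m\rho_m\le8n^2\rho_n^*$, as required.

For general $S$, take a finite Borel partition and replace each $X_i$ by the cell containing it. The quantities $\rho_m$, $h_n$, $\kappa_n$ of the new sequence increase under refinement. Their suprema over partitions are those of $X$. For $\rho_m$ and $h_n$ this holds by the definition of a polynomial, and for $\kappa_n$ by monotone convergence along partitions separating points. Taking suprema concludes the proof. □

For uncountable $S$, Theorem 3 is of interest when $\mu$ is a.s. discrete, since otherwise $\kappa_n/n\not\to0$. Lower bounds through the distance to a lattice appear in [1] for Poisson–Dirichlet approximation.

For finite $S$, the supremum over $m$ can be removed.

**Theorem 4.** *Let $S=\{0,\dots,d\}$ and $X$ exchangeable. For each $n\ge1$,*

$$\frac{h_n}{12d^2}-5d\le n\rho_n\le h_n+4d\qquad\text{and}\qquad\min(h_n,\,n\rho_n)\ge\frac12P(X_1\ne X_2).$$

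*Hence, if $P(X_1\ne X_2)>0$, the ratio $n\rho_n/h_n$ is bounded away from $0$ and $\infty$.*

*Proof.* The upper bound is (7). The second assertion follows by testing with $\phi(x)=\frac12\sum_jx_j^2$, for which $n(B_n\phi-\phi)=A\phi=\frac12-\phi$.

For the lower bound, let $P_t=e^{tA}$, acting on polynomials. We use the death process representation of $P_t$; cf. [8]. Let $K_t$ start at $k$ and jump from $j$ to $j-1$ at rate $\binom j2$. By Lemma 1(a),

$$P_tU_k\phi=\sum_jP(K_t=j)\,U_j\phi,$$

because both sides solve $u'=Au$ with the same initial value. Also,

$$\frac d{dt}E(K_t-1)\le-\frac12\{E(K_t-1)\}^2,\qquad\frac d{dt}E(2/K_t)\le1.$$

Therefore $E(K_t-1)\le2/t$ and $E(2/K_t)\le t+2/k$. It follows that

$$E\big(\sqrt{2/K_t}-\sqrt t\big)^2\le E\Big\{\frac{K_t}2\Big(\frac2{K_t}-t\Big)^2\Big\}\le\frac{t^2}2+\frac2k.$$

Let $k\to\infty$, and use Lemma 1(c), (3) and $E\|Z_x\|\le\sqrt d/2$. For $\phi\in L$ and $t>0$, we obtain

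$$[P_t\phi]\le1,\qquad[tAP_t\phi]\le2d,\qquad\sup_I|B_n\phi-P_{1/n}\phi|\le\frac{5d}n.\tag{8}$$

We now adapt the argument of Ditzian and Ivanov [5] for analytic semigroups. Put $t=1/n$, $s=2dt$, $\omega=|P_t-\mathrm{Id}|_*$ and $\lambda=|tAP_t|_*$. By (8), $\lambda<\infty$, since $AP_t\phi$ vanishes at the vertices. Telescoping gives $|P_s-\mathrm{Id}|_*\le2d\omega$. By Taylor's formula,

$$tAP_t=(\mathrm{Id}-P_s)\,tAP_t+(P_t-\mathrm{Id})P_{s+t}-\int_0^t(t-u)\,AP_t\,AP_{s+u}\,du.$$

Hence, by (8),

$$\lambda\le4d^2\omega+\omega+\frac{t^2}2\cdot\frac\lambda t\cdot\frac{2d}s=(4d^2+1)\,\omega+\frac\lambda2.$$

Finally, if $\phi\in L$ and $[A\phi]\le2n$, write $tA\phi=tAP_t\phi-(P_t-\mathrm{Id})\,tA\phi$. This gives

$$h_n/n\le\lambda+2\omega\le12d^2\omega\le12d^2(\rho_n+5d/n).$$

□

To identify the limit of $n\rho_n$, we need to know that a fast rate forces the prior to have a density.

**Lemma 5.** *Suppose $\rho_n=O(n^{-(1+\delta)/2})$ for some $\delta\in(0,1)$. Then $\mathcal L(\mu)$ is absolutely continuous on each open face. Its density $f$ on $I_S$ satisfies*

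$$\int_K|f(x+y)-f(x)|\,dx=O(\|y\|^\delta)\quad\text{as }y\to0,$$

*for each compact $K\subset I_S$.*

*Proof.* By (2) and (4), $\omega_m=O(m^{-(1+\delta)/2})$. Fix a compact $K\subset I_S$. Below, $c$ denotes constants depending only on $K$, $\delta$ and the prior.

Let $p$ be the density of $\mathcal D_\beta$, where all $\beta_l\ge1$ and $\sum\beta_l=m+1$. Put

$$s_{ij}=D_{ij}\log p=\frac{\beta_i-1}{x_i}-\frac{\beta_j-1}{x_j}.$$

On $K$, we have $|s_{ij}|\le c\big(1+\sum_l|\beta_l-(m+1)x_l|\big)$ and $|D_{kl}s_{ij}|\le cm$. The Dirichlet variances give $\int_Ks_{ij}^2\,p\le cm$. Therefore

$$\int_K|D_{ij}p|\le c\sqrt m,\qquad\int_K|D_{kl}D_{ij}p|\le cm.$$

Let $g$ be smooth and supported in $K$, with $|g|\le1$. In Lemma 1(b), Dirichlet laws with a zero parameter do not charge $K$. So integration by parts yields $[U_mg]\le c\sqrt m$ and $[U_mD_{kl}g]\le cm$. Enlarging $K$ slightly, we conclude that $g_y=g(\cdot+y)-g$ satisfies

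$$[U_mg_y]\le c\min(\sqrt m,\,m\|y\|)\quad\text{for small }y.$$

Now $U_1g_y=0$, $U_m^2g_y\to g_y$, and $U_m^2-U_{2m}^2=(U_m-U_{2m})(U_m+U_{2m})$. Hence

$$|Eg_y(\mu)|\le c\sum_{m=1,2,4,\dots}m^{-(1+\delta)/2}\min(\sqrt m,\,m\|y\|)\le c\|y\|^\delta.$$

Thus, locally in $I_S$, the prior and its translate by $y$ differ by $O(\|y\|^\delta)$ in total variation. Its mollifications then converge to it locally in total variation. This proves both claims on $I_S$.

For another face $I_J$ with $\mathrm{card}\,J\ge2$, apply to $X$ a map $S\to J$ fixing each point of $J$. This does not increase $\rho_n$, and it leaves $\mu$ unchanged on $\{\mu\in I_J\}$. So the case already proved applies. □

Let $H_J=\{y\in\mathbb R^J:\sum y_j=0\}$ and $\Lambda_J=H_J\cap\mathbb Z^J$. For a linear form $p$ on $H_J$ of norm at most $1$, define

$$q_J(y,p)=\inf_{z\in\Lambda_J}\big\{\|y-z\|+p(y-z)\big\}.$$

This function is $\Lambda_J$-periodic in $y$. Let $\Psi_J(p)$ be its mean over a period. Rounding all but one of the coordinates shows that $0\le q_J\le2d$. Also, $\Psi_J$ is concave. Hence it is continuous on the open unit ball, and

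$$\Psi_J(\theta p)\ge\theta\,\Psi_J(p)\quad\text{for }0\le\theta\le1.\tag{9}$$

For $[\phi]\le1$ and $x\in I_J$, set $\Psi\phi(x)=\Psi_J(d\phi(x))$, where $d\phi(x)$ is the differential of $\phi$ along $I_J$. By Rademacher's theorem, this is defined a.e. on each face. At the vertices, $\Psi\phi=0$.

**Theorem 6.** *Let $S=\{0,\dots,d\}$ and $X$ exchangeable. Then*

$$\lim_n\,n\rho_n=\ell:=\sup_{\phi\in L}E\big\{A\phi(\mu)+\Psi\phi(\mu)\big\}.$$

*The limit is finite if and only if $h<\infty$.*

*Proof.* Clearly $h\le\ell\le h+2d$. Since $n(B_n\phi-\phi)\to A\phi$, we have $\liminf n\rho_n\ge h$. So we may assume $h<\infty$. By (7) and Lemma 5, $n\rho_n$ is bounded and the prior has a density on each open face. Call $z\in I$ a *grid point* if $nz$ has integer coordinates.

*Lower bound.* By (9), it suffices to consider a polynomial $\phi$ with $[\phi]\le\theta<1$. Fix $\eta>0$, and let $F_J=\{x\in I_J:x_j\ge\eta\text{ for }j\in J\}$ and $F=\bigcup_JF_J$. For $x\in F_J$, define

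$$\phi_n(x)=\max\big\{\phi(z)-\|x-z\|:z\text{ a grid point of }\overline{I_J}\big\}.$$

Then $\phi-2d/n\le\phi_n\le\phi$ on $F$, and $\phi_n=\phi$ at the grid points of $F$.

The function $\phi_n$ is 1-Lipschitz on each $F_J$. Distinct sets $F_J$ are at distance at least $\eta$. So $\phi_n$ is 1-Lipschitz on $F$ once $2d/n\le(1-\theta)\eta$. Extend it to a 1-Lipschitz function on $I$, and truncate the extension between $\phi-2d/n$ and $\phi$. Testing with $\phi_n$ gives

$$n\rho_n\ge nE(B_n\phi-\phi)(\mu)-2d\,P(\mu_n\notin F)+nE\big\{(\phi-\phi_n)(\mu)\,1_F(\mu)\big\}.\tag{10}$$

In the maximum defining $\phi_n(x)$, only points with $n\|x-z\|\le2d/(1-\theta)$ matter. Likewise, only $\|y-z\|\le2d/(1-\theta)$ matters in $q_J(y,d\phi(x))$. Fixing any $j\in J$, Taylor's formula gives

$$n(\phi-\phi_n)(x)=q_J\big(n(x-e_j),\,d\phi(x)\big)+O(1/n)\quad\text{uniformly on }F_J.$$

Here $q_J$ is jointly continuous and periodic in its first argument, and the prior has a density on $F_J$. By periodic averaging, the last term of (10) tends to $E\{\Psi\phi(\mu)1_F(\mu)\}$. Further,

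$$\limsup_nP(\mu_n\notin F)\le P(0<V_j\le\eta\text{ for some }j).$$

Letting $n\to\infty$ and then $\eta\to0$, we obtain $\liminf n\rho_n\ge E\{A\phi(\mu)+\Psi\phi(\mu)\}$.

*Upper bound.* Choose $\phi_n\in L$ with $\phi_n(e_0)=0$ and $nE(B_n\phi_n-\phi_n)(\mu)\ge n\rho_n-1/n$. By (6),

$$n(B_n\phi_n-\phi_n)=A\psi_n+u_n,\qquad\text{where }\psi_n=G_n\phi_n\in L,\quad u_n=n(B_n-U_{2n})\phi_n.$$

Here $|u_n|\le4d$ by (4). Also, $\psi_n-\phi_n\to0$ uniformly, because $E_x\|Y_k-x\|\le\sqrt{d/(2k)}$.

Pass to a subsequence along which $n\rho_n\to\bar\ell:=\limsup n\rho_n$, $\phi_n\to\phi$ uniformly, and $u_n\to u$ weak* in $L^\infty$ of each face. We claim that

$$u\le\Psi\phi\quad\text{a.e. on each face.}\tag{11}$$

At the vertices, both sides vanish. Since $A$, $B_n$ and $U_m$ commute with restriction to a closed face, it suffices to treat $I_S$.

Let $g\ge0$ be smooth, with compact support in $I_S$. In the coordinates $x_1,\dots,x_d$, the formal adjoint of $A$ is

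$$A^*g=Ag+\sum_{j=1}^d\big(1-(d+1)x_j\big)\partial_jg-\frac{d(d+1)}2\,g.$$

For a grid point $z$, the law $\mathcal D_{nz+(1,\dots,1)}$ has means $z_j+(1-(d+1)z_j)/n+O(n^{-2})$. Its covariance is $\Sigma(z)/n+O(n^{-2})$, and its third absolute central moments are $O(n^{-3/2})$. These estimates are uniform in $z$. By Taylor's formula,

$$\int g\,B_n\phi_n=\frac{n!}{(n+d)!}\sum_z\phi_n(z)\,\mathcal D_{nz+(1,\dots,1)}(g)=n^{-d}\sum_z\phi_n(z)\Big\{g(z)+\frac{A^*g(z)}n\Big\}+O(n^{-3/2}).$$

Both $n^{-d}\sum_z\phi_n(z)A^*g(z)$ and $\int g\,A\psi_n$ tend to $\int\phi\,A^*g$. Therefore

$$\int gu_n=n\Big\{n^{-d}\sum_z(\phi_ng)(z)-\int\phi_ng\Big\}+o(1).$$

Let $Q\subset H_S$ be a bounded measurable fundamental domain for $\Lambda_S$. It has measure $1$. Extending $\phi_ng$ by zero, the first term on the right equals, for large $n$,

$$n^{-d}\sum_z\int_Qn\big\{(\phi_ng)(z)-(\phi_ng)(z+y/n)\big\}\,dy.$$

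The integrand is at most $g(z)\|y\|-\phi(z)\,\partial_yg(z)+o(1)$, uniformly. Passing to the limit and integrating by parts,

$$\int gu\le\int g(x)\int_Q\big\{\|y\|+d\phi(x)(y)\big\}\,dy\,dx.$$

So $u(x)$ is a.e. bounded by the inner integral.

The affine functions $p\mapsto\int_Q\{\|y\|+p(y)\}\,dy$ have infimum $\Psi_S(p)$ as $Q$ varies. To see this, start from a fixed bounded domain, translate each of its points by a best $z\in\Lambda_S$ with $\|z\|\le R$, and let $R\to\infty$. A countable dense subfamily of these affine functions has the same infimum. This proves (11).

Since the prior has a density on each face, $Eu_n(\mu)\to Eu(\mu)\le E\Psi\phi(\mu)$. Thus

$$\lim_nE\,A\psi_n(\mu)\ge\bar\ell-E\Psi\phi(\mu).$$

On each face, $d\psi_n\to d\phi$ weakly in $L^2$. By Mazur's lemma, there are finite convex combinations $\chi_k\in L$ of the $\psi_n$ with $n\ge k$ such that $d\chi_k\to d\phi$ a.e. on every face. For $0<\theta<1$, bounded convergence and (9) give

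$$\ell\ge\lim_kE\big\{\theta A\chi_k(\mu)+\Psi(\theta\chi_k)(\mu)\big\}\ge\theta\big\{\bar\ell-E\Psi\phi(\mu)\big\}+E\Psi(\theta\phi)(\mu)\ge\theta\,\bar\ell.$$

Let $\theta\to1$. □

We next give explicit forms of these results. Write $\mathrm{var}(F)$ for the essential total variation of $F$ on $(0,1)$. Suppose $F(u)=u(1-u)f(u)$, with $f$ integrable and $\mathrm{var}(F)<\infty$. Then $F(0+)=F(1-)=0$, so integration by parts against $F$ produces no boundary terms.

**Corollary 7.** (a) *Let $d\ge1$, $V_0>0$ a.s., and $R_j=V_j/(V_0+\dots+V_j)$ for $1\le j\le d$. Suppose each $R_j$ has a conditional density $f_j$ given the other ratios. Then*

$$\rho_n\le\frac{4d+M/2}n,\qquad\text{where }M=\sum_{j=1}^dE\,\mathrm{var}\big(u(1-u)f_j(u)\big).$$

(b) *Let $d=1$. Then $\rho_n=O(1/n)$ if and only if the restriction of $\mathcal L(V_1)$ to $(0,1)$ has a density $f$ such that $F(x)=\frac12x(1-x)f(x)$ satisfies $\mathrm{var}(F)<\infty$. In that case, writing $dF=F'dx+\nu$ with $\nu$ singular,*

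$$\lim_n\,n\rho_n=|\nu|(0,1)+\int_0^1\int_{-1/2}^{1/2}|F'(x)+uf(x)|\,du\,dx.$$

*Proof.* (a) By (1), for any $C^1$ map $\psi:I\to\mathbb R^{d+1}$,

$$T\psi:=\sum_{i,j}\Sigma_{ij}\,\partial_i\psi_j=\sum_{j=1}^dr_j(1-r_j)\,\frac\partial{\partial r_j}(v_j\cdot\psi).\tag{12}$$

If $|\psi_i-\psi_j|\le1$ for all $i,j$, then $|v_j\cdot\psi|\le1$. Integrating the $j$-th term by parts in $r_j$ gives $E\,T\psi(\mu)\le M$. Since $T\nabla\phi=2A\phi$, we get $h\le M/2$. Now use (7).

(b) Identify $I$ with $[0,1]$. If $\rho_n=O(1/n)$, a density $f$ exists by Lemma 5. Whenever $f$ exists, $E\,A\phi(\mu)=\int F\phi''$, so that $h=\mathrm{var}(F)$. Theorem 6 now gives the equivalence. Moreover,

$$\Psi_S(p)=\int_0^1\min\{(1+p)y,\,(1-p)(1-y)\}\,dy=\frac{1-p^2}4.$$

So $\ell$ is the supremum of $-\int p\,dF+\frac14\int(1-p^2)f$ over polynomials with $|p|\le1$. By density in $L^1(|dF|+f\,dx)$, Borel functions $p$ may be allowed. It remains to maximize pointwise, using

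$$\max_{|p|\le1}\Big\{-pa+\frac{b(1-p^2)}4\Big\}=\int_{-1/2}^{1/2}|a+ub|\,du\qquad(a\in\mathbb R,\ b\ge0).$$

□

Under the hypotheses of [4, Theorem 2], one has $M\le d+\sum_j\int u(1-u)\,|df_j|<\infty$. So part (a) recovers the upper bound of that theorem, with a larger additive constant, while allowing dependent ratios and unbounded densities. Part (b) turns the sufficient conditions of [13] and [4, Theorem 1] into a necessary and sufficient one. Weighted variation conditions of this kind are familiar from univariate saturation theory; see [6].

## 4. $\mu_n$ versus $a_n$

Let $\varepsilon_n=E\|\mu_n-a_n\|$, so that $\rho[\mathcal L(\mu_n),\mathcal L(a_n)]\le\varepsilon_n$. Call a map $\psi$ into $\mathbb R^{d+1}$ *admissible* if $|\psi_i-\psi_j|\le1$ for all $i,j$. With $T$ as in (12), define

$$\gamma=\sup\big\{E\,T\psi(\mu):\psi\text{ admissible and }C^1\text{ on }I\big\}.$$

The proof of Corollary 7(a) shows that $2h\le\gamma$ always, and that $\gamma\le M$ under its hypotheses. Conditions for a.s. convergence of $n\|\mu_n-a_n\|$ are given in [3]. For the mean, no condition is needed.

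**Theorem 8.** *Let $S=\{0,\dots,d\}$ and $X$ exchangeable. Then $n\varepsilon_n\le\gamma$ for all $n$, and $n\varepsilon_n\to\gamma\in[0,\infty]$.*

*Further, fix $\delta\in(0,1]$ and consider the following conditions.*

(i) *The prior has a density $f$ on $I$ whose extension by zero satisfies $\int|f(x+y)-f(x)|\,dx=O(\|y\|^\delta)$ for $y\in H_S$.*

(ii) *$\varepsilon_n=O(n^{-(1+\delta)/2})$.*

(iii) *$\rho_n=O(n^{-(1+\delta)/2})$.*

*Then* (i) ⇒ (ii) ⇒ (iii). *If $\delta<1$ and the prior has compact support in $I_S$, the three conditions are equivalent.*

*Proof.* The multinomial probabilities $p_k(x)=P_x(N_n=k)$ satisfy $\sum_i\Sigma_{ij}\partial_ip_k=(k_j-nx_j)p_k$. Hence, for any $\psi$ defined on the grid points,

$$TB_n\psi(x)=nE_x\big\{\psi(N_n/n)\cdot(N_n/n-x)\big\}.\tag{13}$$

Now $a_n=E(\mu\mid\mu_n)$. Also, for $y\in H_S$, the maximum of $\psi\cdot y$ over admissible vectors $\psi$ is $\|y\|$. It follows that

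$$n\varepsilon_n=\sup\big\{E\,TB_n\psi(\mu):\psi\text{ admissible}\big\}.\tag{14}$$

Since $B_n$ preserves admissibility, $n\varepsilon_n\le\gamma$. If $\psi\in C^1$, then (13) and Taylor's formula give $TB_n\psi\to T\psi$ uniformly. Thus $\liminf n\varepsilon_n\ge\gamma$.

(i) ⇒ (ii). Let $f_s$ be a mollification of $f$ at scale $s=n^{-1/2}$. Then $\int|f-f_s|=O(s^\delta)$ and $\int|D_{ij}f_s|=O(s^{\delta-1})$. For admissible $\psi$, (13) gives $|TB_n\psi|\le\sqrt{dn}$. Moreover,

$$T\psi=\sum_{i<j}x_ix_j\,D_{ij}(\psi_i-\psi_j),$$

and $x_ix_j$ vanishes at both ends of each chord of $I$ parallel to $e_i-e_j$. By (14) and integration by parts,

$$n\varepsilon_n\le\sqrt{dn}\int|f-f_s|+\sum_{i<j}\int_I|D_{ij}(x_ix_jf_s)|=O(n^{(1-\delta)/2}).$$

(ii) ⇒ (iii). Let $\phi\in L$. Differentiating the multinomial probabilities gives $\nabla U_{m+1}\phi=B_m\psi$, where $\psi_j(k/m)=(m+1)\mathcal D_{k+e_j}(\phi)$. This $\psi$ is admissible, since changing $j$ moves a single weight of mean $1/(m+1)$. By (14), $|AU_{m+1}|_*\le m\varepsilon_m/2$. Lemma 1(a) and (4) then give

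$$\rho_n\le\frac{4d}n+\sum_{m\ge2n}\frac{\varepsilon_m}{m+1}.$$

Finally, under the additional assumptions, (iii) ⇒ (i) by Lemma 5. □

A $\delta$-Hölder density on $I$ satisfies (i). So Theorem 8 gives the rate of [4, Theorem 6] under a weaker hypothesis, which permits discontinuous densities even for $\delta=1$.

For $d=1$, $a_n\{1\}$ is a nondecreasing function of $\mu_n\{1\}$, by the monotone likelihood ratio of the binomial family. The pair $(\mu_n,a_n)$ is then an optimal coupling. In this case $\gamma=2h$, and therefore

$$\lim_n\,n\,\rho\big[\mathcal L(\mu_n),\mathcal L(a_n)\big]=2h.$$

Hence, for $d=1$, the condition of Corollary 7(b) is also necessary and sufficient for the rate $1/n$ between $\mathcal L(\mu_n)$ and $\mathcal L(a_n)$.

Already for $d=2$, the condition $h<\infty$ is strictly weaker than $\gamma<\infty$. In particular, the variation condition of Corollary 7(a) is not necessary for $\rho_n=O(1/n)$.

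**Example 9.** Let $d=2$. Take nonzero functions $\alpha,\beta\in C_c^\infty(1,2)$ and $\zeta\in C_c^\infty(0,1)$, with $|\beta|\le\alpha$, $\int\beta=0$ and $|\zeta|\le1$. Let $(R_1,R_2)$ have density proportional to $g=\sum_{k\ge1}2^{-k}g_k$, where

$$g_k(r)=4^k(1-r_2)\big\{\alpha(4^kr_2)+\beta(4^kr_2)\,\zeta(r_1)\sin(2^kr_1)\big\}.$$

In these coordinates, each $\phi\in L$ satisfies $|\partial_{r_j}\phi|\le1$ and

$$2A\phi=r_2(1-r_2)\,\partial_{r_2}^2\phi+\frac{r_1(1-r_1)}{1-r_2}\,\partial_{r_1}^2\phi.$$

We check that $\int g_k\,A\phi$ is bounded uniformly in $k$ and $\phi$. For the first term, one integration by parts suffices. The same is true for the part of the second term containing $\alpha$. In the part containing $\beta$, integrate twice by parts in $r_1$, which produces a factor $O(4^k)$. This is compensated by

$$\int\phi\;4^k\beta(4^kr_2)\,dr_2=O(4^{-k}),$$

which holds because $\int\beta=0$. Thus $h<\infty$.

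On the other hand, for $u\in C_c^\infty((0,1)^2)$ with $|u|\le1$, the map $\psi=(0,u,r_1u)$ is admissible. By (12), $T\psi=r_1(1-r_1)\,\partial_{r_1}u$. So $\gamma$ is at least a positive multiple of $\int|\partial_{r_1}\{r_1(1-r_1)g\}|$. The $g_k$ have disjoint supports, and for large $k$ each term $2^{-k}g_k$ contributes at least a fixed positive amount to this integral. Hence $\gamma=\infty$.

For this prior, $n\rho_n$ has a finite positive limit, while $nE\|\mu_n-a_n\|\to\infty$.
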